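# Local Resolution Coding for Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel resolvability is considered for encoders that compute each channel input separately, by adaptively probing a string of fair bits. The channel is memoryless with finite alphabets, the target is iid with resolvability $S>0$, and the un-normalized informational divergence has to vanish. It is shown that the expected number of probes per symbol can stay bounded as the rate $S+\epsilon$ approaches $S$ if and only if two of the letters used by optimal input distributions have no output in common. Otherwise, this number grows like $\log(1/\epsilon)$. The leading constant lies between $S/C$ and $S/B$, where $C$ and $B$ are the largest Chernoff and Bhattacharyya distances between these letters. The two values differ at most by a factor of two, and they coincide for binary input symmetric channels. At large block length $n$, the bounds hold for all small $\epsilon\ge n^{-1/2}\log n$. The converse covers nonlinear encoders. The achievability is proved by random selection, and in the bounded case it attains the random coding bound up to any inverse polynomial.

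## I. Introduction

An encoder holds a string of fair bits and feeds a noisy channel, whose output should look like an iid sequence with distribution $Q$. We study the following question.

> If the string is almost as short as possible, how many of its bits have to be read to produce one channel input?

The least number of *stored* bits per symbol is the resolvability $S$. It was characterized by Wyner [2] and by Han and Verdú [3], and for un-normalized informational divergence by Hayashi [4] and by Hou and Kramer [5]. In their random codes, every symbol depends on all bits. Böcherer and Amjad [1] pointed out the lack of practical encoders and built one for the identity channel from Tunstall coding and $M$-type quantization. It also looks up a whole input word, whose length grows without bound as the rate approaches $S$.

For the identity channel, the number of bits *read* has been studied as the locality of a sampler [7]. The trees of Knuth and Yao [6] read fewer than $\mathbb H(Q)+2$ bits on average, but when used symbol by symbol they do not achieve the entropy in general. The closest earlier work is by Horacsek *et al.* [8]. For targets with dyadic rational probabilities, they achieve the rate $\mathbb H(Q)+\epsilon$ with a number of probes that depends on $\epsilon$. For any binary target, they achieve the redundancy $\sqrt n\,\mathrm{polylog}\,n$ with a constant number of probes to memory words. In source coding, $O(\log(1/\epsilon))$ probes suffice to decode one symbol [10]. The bounds in [8], [10] hold in the worst case, whereas we count probes in expectation.

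For noisy channels, the related results concern error correction. Sason and Urbanke [11] showed that the parity-check density of linear codes on symmetric channels grows like $\log(1/\epsilon)$ in the gap to capacity. Mazumdar *et al.* [12] bounded how many code symbols must change with one message bit. Graphs of bounded degree achieve the Shannon limits when a sparse generator is combined with a precode [13], [14]. In these codes, a symbol is a local function of the precoded word, but not of the free bits.

In this work, we answer the question for all *Discrete Memoryless Channels* (DMC) with finite alphabets and all iid targets with $S>0$. The answer depends on a zero-error property. If two optimal input letters cannot be confused, a bounded expected number of probes suffices. Otherwise, the number is $\Theta(\log(1/\epsilon))$. We determine the leading constant for pairwise reversible channels, and only within a factor of two for the others.

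We state the result in Sec. II and prove the converse in Sec. III. We construct a code ensemble in Sec. IV and analyze it in Sec. V. In Sec. VI, we derive consequences for the fixed-to-variable length codes of [1], for source coding, and for channel coding. Sec. VII gives examples.

## II. Local Resolution Coding

### A. Channel and Target Distribution

Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$, and write $W_x=W(\cdot|x)$. Logarithms are to base 2. We assume that $Q=PW$ for some input distribution $P$. We delete the outputs with $Q(y)=0$ and the inputs that can produce them, since an encoder with finite divergence never uses these inputs.

The resolvability is the least mutual information of an input that produces $Q$, i.e.,
$$S:=\min_{P:\,PW=Q}\ \sum_x P(x)\,\mathbb D(W_x\Vert Q).\tag{1}$$
We assume $S>0$, since otherwise a constant input produces $Q$. A letter is *optimal* if some minimizer of the linear program (1) gives it positive probability. The set of optimal letters is $\mathcal X^*$. By averaging minimizers, we obtain a minimizer with support $\mathcal X^*$.

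The Bhattacharyya coefficient and the Chernoff distance [17, Ch. 11] of two letters are
$$z(a,b):=\sum_y\sqrt{W_a(y)W_b(y)},$$
$$C(a,b):=\min_{\tilde Q}\max\{\mathbb D(\tilde Q\Vert W_a),\mathbb D(\tilde Q\Vert W_b)\}=\sup_{0<\sigma<1}-\log\sum_yW_a(y)^\sigma W_b(y)^{1-\sigma}.\tag{2}$$
We define
$$B:=\max_{a,b\in\mathcal X^*}\log\frac1{z(a,b)},\qquad C:=\max_{a,b\in\mathcal X^*}C(a,b).$$
Both are infinite exactly when two optimal letters have no output in common. The function of $\sigma$ in (2) is concave and non-negative, and $S>0$. Therefore $0<B\le C\le 2B$.

If the supremum in (2) is attained at $\sigma=1/2$ for all pairs, the channel is *pairwise reversible* [15] and $B=C$. Examples are the binary input symmetric channels and the symmetric error and erasure channels on any alphabet.

### B. Local Encoder

The input $U=(U_1,\dots,U_m)$ consists of independent fair bits. An encoder consists of $n$ finite decision trees. Tree $i$ probes bits of $U$, where each address may depend on the values that this tree has read before, and then outputs a letter $X_i(U)\in\mathcal X$. Every mapping $\{0,1\}^m\to\mathcal X^n$ can be written in this form.

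The word $X(U)$ is sent over $W$, the output is $Y^n$, and the divergence of the encoder is
$$D:=\mathbb D(P_{Y^n}\Vert Q^n).$$

### C. Resolution Rate and Probe Cost

Let $J_i(u)$ be the set of addresses that tree $i$ probes on input $u$. The *resolution rate* and the *probe cost* are
$$R:=\frac mn,\qquad T:=\max_i\mathbb E|J_i(U)|.$$
We denote by $T^*(n,\epsilon,\delta)$ the least probe cost of an encoder of length $n$ with $R\le S+\epsilon$ and $D\le\delta$. The converse of Sec. III and the achievability of Sec. V together give our main result.

**Proposition 1.** *Let $S>0$ and let $K$ be a positive integer. There are positive constants $c,\epsilon_0,n_0$, depending only on $W,Q,K$, such that the following holds whenever*
$$n\ge n_0,\qquad n^{-1/2}\log n\le\epsilon\le\epsilon_0,\qquad n^{-K}\le\delta\le1 .$$

1. *If two optimal letters have no output in common, then $T^*(n,\epsilon,\delta)\le c$.*
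2. *Otherwise,*
$$\frac SC\log\frac1\epsilon-c\log\log\frac1\epsilon\ \le\ T^*(n,\epsilon,\delta)\ \le\ \frac SB\log\frac1\epsilon+c\log\log\frac1\epsilon .$$

**Remark 1.** The worst-case number of probes can be unbounded for a reason unrelated to the rate, see also [9]. Consider the identity channel and a uniform ternary target. A tree of depth $t$ misses the probability $1/3$ by at least $2^{-t}/3$, so $D=\Omega(n4^{-t})$ at every rate. We therefore count probes in expectation, as in [6].

### D. Relation to Variable Length Encoders [1]

In [1], the rate is defined by the average input length. The corresponding quantities here are
$$\bar R:=\frac1n\,\mathbb E\Bigl|\bigcup_iJ_i(U)\Bigr|\le R,\qquad \bar T:=\frac1n\sum_i\mathbb E|J_i(U)|\le T.$$
The rate $\bar R$ charges only the bits that some tree reads. If the trees probe within a word of a variable length dictionary, then $n\bar R$ is at most the average length of this word.

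We prove the converse for $(\bar R,\bar T)$ and the achievability for $(R,T)$. Prop. 1 thus holds for either definition of rate and of cost.

## III. Converse

Near the rate $S$, the channel output must reveal almost every bit that was read. A bit that few trees read stays partly hidden by the noise. Arguments based on flipping one bit are familiar from error correction, see, e.g., [12]. The next proposition gives the form that we need.

**Proposition 2.** *Every encoder satisfies $\mathbb I(U;Y^n)\le n\bar R$. If $C<\infty$, $\bar R>0$, and the encoder uses only optimal letters, then*
$$\mathbb I(U;Y^n)\le n\bar R\,\bigl[1-\varphi(\bar T/\bar R)\bigr],\qquad \varphi(\nu):=(\nu+2)^{-c_0}2^{-C\nu},\tag{3}$$
*where $c_0>0$ depends only on $W$ and $Q$.*

*Proof.* Let $C<\infty$. We first show that two words $x,x'$ of optimal letters that differ in at most $\nu$ positions satisfy
$$\sum_{y\in\mathcal Y^n}\min\{W^n(y|x),W^n(y|x')\}\ge\varphi(\nu).\tag{4}$$
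Group the positions by the pair $(x_i,x_i')$. The left side of (4) is at least the product of the corresponding sums for the groups. Groups with $x_i=x_i'$ contribute the factor 1.

Consider a group of $l\ge1$ positions with the pair $(a,b)$, and let $\tilde Q$ attain the minimum in (2). Round $\tilde Q$ to an $l$-type, changing each entry by at most $1/l$ and not enlarging the support. This increases the two divergences in (2) by $O(1/l)$. Both $W_a^l$ and $W_b^l$ are constant on the type class, and by the method of types, both give it probability at least $(l+1)^{-|\mathcal Y|}2^{-lC-O(1)}$. Multiplying over at most $|\mathcal X|^2$ groups gives (4).

Now let $\nu_j$ be the number of trees that probe address $j$, and let $U_{\sim j}$ denote all bits except $U_j$. The path of a tree up to its first probe of $j$ does not depend on $U_j$. Hence $\nu_j$ is a function of $U_{\sim j}$, and flipping $U_j$ changes at most $\nu_j$ letters. Furthermore,
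$$\sum_j\Pr[\nu_j\ge1]=n\bar R,\qquad\sum_j\mathbb E[\nu_j]=n\bar T .$$
We bound
$$\begin{aligned}
\mathbb I(U;Y^n)&\overset{(a)}\le\sum_j\mathbb I(U_j;Y^n|U_{\sim j})\\
&\overset{(b)}\le\sum_j\mathbb E\bigl[\mathbf 1\{\nu_j\ge1\}\,(1-\varphi(\nu_j))\bigr]\\
&\overset{(c)}\le n\bar R\,\bigl[1-\varphi(\bar T/\bar R)\bigr].
\end{aligned}$$
Step (a) holds because the bits are independent. For (b), fix $U_{\sim j}$. If $\nu_j=0$, the mutual information is zero. Otherwise, the bound $H_2(p)\ge2\min\{p,1-p\}$ on the binary entropy shows that the entropy of $U_j$ given $Y^n$ is at least the left side of (4). Step (c) is Jensen's inequality for the convex function $\varphi$.

With $\varphi$ replaced by zero, the same steps apply to every encoder. This proves the first statement. ∎

**Proposition 3 (Converse).** *Let $S>0$ and $C<\infty$. There are $c,\epsilon_0>0$, depending only on $W$ and $Q$, such that for all $n$ and all $0<\epsilon\le\epsilon_0$, every encoder with $\bar R\le S+\epsilon$ and $D\le n\epsilon^2$ satisfies*
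$$\bar T\ge\frac SC\log\frac1\epsilon-c\log\log\frac1\epsilon .$$

*Proof.* We first show that letters outside $\mathcal X^*$ are rare. A solvable linear program has a strictly complementary pair of optimal solutions [16]. For (1), this gives a function $\theta$ on $\mathcal Y$ with $\sum_yQ(y)\theta(y)=S$ such that
$$\Delta(x):=\mathbb D(W_x\Vert Q)-\sum_yW_x(y)\theta(y)$$
is zero on $\mathcal X^*$ and positive elsewhere. We have
$$\begin{aligned}
\mathbb I(U;Y^n)&=\sum_i\mathbb E\,\mathbb D(W_{X_i}\Vert Q)-D\\
&=\sum_i\mathbb E\,\theta(Y_i)+\sum_i\mathbb E\,\Delta(X_i)-D\\
&\overset{(a)}\ge nS+\sum_i\mathbb E\,\Delta(X_i)-O(n\epsilon).
\end{aligned}\tag{5}$$
For (a), the average of the distributions $P_{Y_i}$ has divergence at most $D/n\le\epsilon^2$ from $Q$, and we apply Pinsker's inequality.

By Prop. 2, the left side of (5) is at most $n\bar R\le n(S+\epsilon)$. Hence
$$\bar R\ge S-O(\epsilon),\qquad\alpha:=\frac1n\sum_i\Pr[X_i\notin\mathcal X^*]=O(\epsilon).\tag{6}$$

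Next, replace every leaf label outside $\mathcal X^*$ by a fixed optimal letter. This changes neither $\bar R$ nor $\bar T$. Couple the new output $\tilde Y^n$ with $Y^n$ so that $\tilde Y_i=Y_i$ whenever $X_i\in\mathcal X^*$. Then
$$\mathbb I(U;Y^n)-\mathbb I(U;\tilde Y^n)\le\mathbb H(Y^n|\tilde Y^n)\le n\bigl[H_2(\alpha)+\alpha\log|\mathcal Y|\bigr]=O\Bigl(n\epsilon\log\frac1\epsilon\Bigr).$$
We apply (3) to the new encoder and use (5) and (6). This gives $\varphi(\nu)=O(\epsilon\log(1/\epsilon))$ for $\nu=\bar T/\bar R$, i.e.,
$$C\nu+c_0\log(\nu+2)\ge\log\frac1\epsilon-\log\log\frac1\epsilon-O(1).$$
Either $C\nu\ge\log(1/\epsilon)$, or $\log(\nu+2)=O(\log\log(1/\epsilon))$. In both cases,
$$C\nu\ge\log\frac1\epsilon-O\Bigl(\log\log\frac1\epsilon\Bigr).$$
Multiplying by $\bar R/C$ and using (6) completes the proof. ∎

In the range of Prop. 1, we have $\delta\le1\le n\epsilon^2$. The lower bound in Prop. 1 follows.

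## IV. Local Resolution Code

Fix an input distribution $P$ with $PW=Q$ and two letters $a,b$ in its support with $W_a\ne W_b$. Write $z:=z(a,b)<1$. The code has two positive integer parameters $k$ and $d$. The random choices below are independent. They are made once and are then part of the encoder.

**Sampling tree.** Choose an integer $t$ with $\gamma:=2^{-t}\le\min\{P(a),P(b)\}$. Expand the numbers $P(x)-\gamma\mathbf 1\{x\in\{a,b\}\}$ in binary. As in [6], each digit 1 at place $l$ gives a leaf of depth $l$ with label $x$.

Add two nodes of depth $t$. The first has two leaves labeled $a$ and $b$ as its children. The second has two leaves with the new labels $+$ and $-$. The Kraft sum is one, so such a tree exists, and fair bits reach a leaf almost surely. There are at most $|\mathcal X|+4$ leaves at each depth. We denote the distribution of the label by $\pi$.

**Virtual bits.** For each position $i\le n$ and each $l\ge1$, draw a fair bit $\xi_{il}$ and a list of addresses. The list has length $k$ or $k+1$ with equal probability, and its entries are independent and uniform on $\{1,\dots,m\}$. The *virtual bit* $V_{il}(u)$ is the modulo 2 sum of $\xi_{il}$ and the listed bits of $u$.

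Let $Z_i(u)$ be the label that $V_{i1}(u),V_{i2}(u),\dots$ reach in the sampling tree. Almost surely, it is defined for all $i$ and $u$.

**Segments.** Position $i$ is *active* if $Z_i(u)\in\{+,-\}$, which has probability $\gamma$. The *segment* of an active position $i$ is $\{i'+1,\dots,i\}$, where $i'$ is the preceding active position, or $i'=0$ if there is none.

**Placement.** Give each position $s:=\lceil dm/n\rceil$ slots. Make $d$ copies of each address, and place the $dm$ copies into distinct slots uniformly at random. The *parity* of a segment is the modulo 2 sum of the bits of $u$ addressed by the copies in that segment.

**Output.** If $i$ is not active, then $X_i(u):=Z_i(u)$. If $i$ is active, then
$$X_i(u):=\begin{cases}a,&\text{if $(Z_i(u),\text{parity})$ is $(+,0)$ or $(-,1)$},\\ b,&\text{otherwise.}\end{cases}$$
Tree $i$ first computes $Z_i$. If $i$ is active, it computes $Z_{i-1},Z_{i-2},\dots$ until it has found its segment, and then reads the parity.

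### A. Discussion of Code Construction

- For fixed $u$ and any fixed placement, the mapping from $Z(u)$ to $X(u)$ takes $\pi^n$ to $P^n$. Indeed, the set of active positions determines the parities, and given this set, the signs are independent and fair.
- The virtual bits separate two inputs unless they are very close. In [13], [14], a precode removes the remaining close pairs. We borrow this division of tasks, but we send parities through the channel instead of imposing them on the input.
- We cannot reserve fixed positions for the parities, since every position must have distribution $P$. If inactive positions simply dropped their copies, a constant fraction of the bits would enter no parity. The segments pass these copies on to the next active position, at a bounded expected cost.

## V. Achievability

Let $I$ be the mutual information of $P$ and $W$. Let $\imath_n$ be the sum of $n$ independent copies of $\log[W(Y|X)/Q(Y)]$, where $X\sim P$ and $Y$ is the corresponding output.

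**Proposition 4 (Achievability).** *Fix $P,a,b$ as in Sec. IV, a positive integer $K$, and $\rho\ge\max\{2I,2/I\}$. There are $c,\epsilon_0>0$ such that the following holds for all large $n$.*

1. *If $z=0$, then for every $m$ with $n/\rho\le m\le\rho n$, there is an encoder with $T\le c$ and*
$$D\le\mathbb E\log\bigl(1+2^{\imath_n-m}\bigr)+n^{-K}.\tag{7}$$
2. *For every $\epsilon$ with $n^{-1/2}\log n\le\epsilon\le\epsilon_0$, there is an encoder with $R\le I+\epsilon$ and $D\le n^{-K}$. It has $T\le c$ if $z=0$, and otherwise*
$$T\le\frac{I}{\log(1/z)}\log\frac1\epsilon+c\log\log\frac1\epsilon .$$

The first term in (7) is the bound for $2^m$ independent codewords [4], [5]. The upper bounds in Prop. 1 follow from statement 2, if we take a minimizer $P$ with support $\mathcal X^*$ and a pair $a,b$ that attains $B$.

Throughout the proof, $n/\rho\le m\le\rho n$. All constants, including those in $O(\cdot)$, may depend on $W,P,a,b,K,\rho$. They do not depend on $n,m,k,d,\epsilon$.

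Consider two inputs $u,u'$ at Hamming distance $w=\tau m$. Over the ensemble, the array $V(u)$ consists of independent fair bits and is independent of the address lists. The array $V(u')$ is obtained from it by flipping each bit independently with probability $(1-\lambda)/2$, where
$$\lambda=\lambda(\tau):=(1-2\tau)^k(1-\tau).\tag{8}$$
In particular, the pairs $(Z_i(u),Z_i(u'))$ are iid and independent of the placement.

### A. Close Inputs

Let $\beta_w$ be the maximum of
$$\mathbb E\prod_{i=1}^nz\bigl(X_i(u),X_i(u')\bigr)$$
over the pairs at distance $w$. We derive two bounds for $0<\tau\le1/2$.

*First bound.* We have $0\le\lambda\le e^{-2k\tau}$, so $1-\lambda\ge\frac12\min\{1,k\tau\}$. At a given position, the two inputs reach the node with children $a,b$ and then take different children with probability
$$\gamma\Bigl(\frac{1+\lambda}2\Bigr)^t\,\frac{1-\lambda}2\ge\gamma^2\,\frac{1-\lambda}2 .$$
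Each such position contributes the factor $z$, and all other factors are at most 1. Hence, for some $c_1>0$,
$$\beta_w\le\Bigl[1-(1-z)\gamma^2\,\frac{1-\lambda}2\Bigr]^n\le e^{-c_1m\min\{1,k\tau\}}.\tag{9}$$

*Second bound.* We show that for some constant $c_2$,
$$\beta_w\le\bigl[z+c_2(k+d)\tau^{1/4}\bigr]^{dw}.\tag{10}$$
Call the $dw$ copies of the addresses where $u$ and $u'$ differ *marks*. Let $h:=\lceil\tau^{-1/4}\rceil$. The *window* of a mark at position $j$ is $\{j-h,\dots,j+h\}$. A mark is *isolated* if its window lies in $\{1,\dots,n\}$ and meets the window of no other mark.

Fix the placement. The window of an isolated mark is *good* if $Z(u)$ and $Z(u')$ agree on it and it contains an active position $<j$ and an active position $\ge j$.

In a good window, let $i$ be the first active position $\ge j$. Its segment lies in the window, is the same for $u$ and $u'$, and contains exactly one mark. The two parities therefore differ while the two signs agree. Thus $\{X_i(u),X_i(u')\}=\{a,b\}$, which contributes the factor $z$.

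A virtual bit is flipped with probability at most $(k+1)\tau$, and the sampling tree has finite expected depth. Hence $\Pr[Z_i(u)\ne Z_i(u')]=O(k\tau)$. Disjoint windows are independent, so given the placement, each isolated mark contributes an expected factor of at most
$$\zeta:=z+2(1-\gamma)^h+O(hk\tau).$$

Now place the marks one after the other. A mark is *crowded* if its window leaves $\{1,\dots,n\}$ or meets an earlier window. At most $5hdw$ positions make a mark crowded, and at least $ns-dw\ge ns/2$ slots hold no earlier mark. Given the past, a mark is therefore crowded with probability at most
$$\omega:=10hdw/n=O(hd\tau).$$
The windows of the marks that are not crowded are disjoint, so any window meets at most two of them. If $M$ marks are crowded, then at least $dw-3M$ marks are isolated.

Let $\zeta_1:=\zeta+\omega^{1/3}$. If $\zeta_1\le1$, then
$$\beta_w\le\mathbb E\,\zeta_1^{\,dw-3M}\le\bigl(\zeta_1+\omega\zeta_1^{-2}\bigr)^{dw}\le\bigl(\zeta+2\omega^{1/3}\bigr)^{dw}.$$
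If $\zeta_1>1$, the final bound is trivial. Since $(1-\gamma)^h\le1/(\gamma h)$ and $h\tau\le2\tau^{3/4}$, we obtain (10).

*Sum over close inputs.* Fix $\tau_0\in(0,1/2]$ with $\tau_0\ln(e/\tau_0)\le c_1/2$, and define
$$\tau_1:=e^{1-c_1k/2}.$$
We take $k$ large enough that $\tau_1\le\tau_0$. For $\tau_1\le\tau\le\tau_0$, we have
$$\tau\ln(e/\tau)\le\frac{c_1}2\min\{1,k\tau\}.$$
With $\binom mw\le(e/\tau)^w$ and (9), this gives $\binom mw\beta_w\le e^{-c_1w/2}$. For smaller $\tau$, we use (10). Consequently,
$$A:=\sum_{1\le w\le\tau_0m}\binom mw\beta_w\le\sum_{1\le w\le\tau_1m}\binom mw\Bigl[z+c_2(k+d)\Bigl(\frac wm\Bigr)^{1/4}\Bigr]^{dw}+O\bigl(e^{-c_1\tau_1m/2}\bigr).\tag{11}$$

### B. Distant Inputs

Condition on $V(u)$ and on the placement. At each position, $u'$ reaches a given leaf of depth $l$ with probability at most $2^{-l}(1+|\lambda|)^l$. For $|\lambda|\le1/2$, this exceeds $2^{-l}$ by at most $|\lambda|\,l\,(3/4)^l$, and these excesses sum to $O(|\lambda|)$ over all leaves.

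The conditional distribution of $Z_i(u')$ is therefore at most $(1+c_3|\lambda|)\pi$ for a constant $c_3$. After enlarging $c_3$, this holds trivially for $|\lambda|>1/2$ as well. The positions are conditionally independent, so the first item of Sec. IV-A gives
$$\Pr\bigl[X(u')=x\,\big|\,V(u),\text{placement}\bigr]\le e^{c_3n|\lambda|}P^n(x),\qquad\forall x\in\mathcal X^n.\tag{12}$$

Let $p:=2K+6$. The supremum of $|1-2\tau|^{k-p}(1-\tau)$ over $\tau\in[\tau_0,1]$ tends to zero as $k\to\infty$. Hence there is a constant $k_0\ge p$ such that all $k\ge k_0$ satisfy $\tau_1\le\tau_0$ and
$$c_3n|\lambda(\tau)|\le\frac m8|1-2\tau|^p,\qquad\forall\tau\in[\tau_0,1].$$
We assume $k\ge k_0$ from now on.

For uniformly distributed $u'$, the variable $\Xi:=\sqrt m\,(1-2\tau)$ satisfies $\Pr[|\Xi|>x]\le2e^{-x^2/2}$. The quantity $\frac m8|1-2\tau|^p$ is at most $\Xi^2/8$, and it is also at most $m^{1-p/2}|\Xi|^p$. Using $e^x\le1+xe^x$, we get
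$$2^{-m}\sum_{w>\tau_0m}\binom mwe^{c_3n|\lambda(w/m)|}\le1+m^{1-p/2}\,\mathbb E\bigl[|\Xi|^pe^{\Xi^2/8}\bigr]=:1+\eta,\tag{13}$$
where $\eta=O(n^{-K-2})$.

### C. Informational Divergence

Draw the code, the input $U$, and the output $Y^n$. In the output probability, we separate $U$ itself, the other inputs within distance $\tau_0m$ of $U$, and the distant inputs:
$$\frac{P_{Y^n}(Y^n)}{Q^n(Y^n)}=G\,(1+N)+F,\tag{14}$$
where $P_{Y^n}$ is the output distribution of the drawn code and
$$G:=\frac{W^n(Y^n|X(U))}{2^mQ^n(Y^n)},\qquad N:=\sum_{u'\text{ close}}\frac{W^n(Y^n|X(u'))}{W^n(Y^n|X(U))},\qquad F:=\sum_{u'\text{ distant}}\frac{W^n(Y^n|X(u'))}{2^mQ^n(Y^n)} .$$
These three terms have the following properties.

- Since $X(U)\sim P^n$, the term $G$ is distributed as $2^{\imath_n-m}$.
- The square root of a sum is at most the sum of the square roots. Averaging over $Y^n$ and then over the code gives $\mathbb E\sqrt N\le A$.
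- Condition on $U$, $V(U)$, the placement, and $Y^n$. This determines $G$. The output depends on the code only through $X(U)$, so (12) remains valid. By $PW=Q$ and (13), the conditional mean of $F$ is at most $1+\eta$.

For any $L\ge1$, the right side of (14) is at most $(F+LG)(1+N/L)$. The ensemble average of $D$ therefore satisfies
$$\begin{aligned}
\mathbb E[D]&\overset{(a)}\le\mathbb E\log(F+LG)+2\,\mathbb E\log\bigl(1+\sqrt{N/L}\bigr)\\
&\overset{(b)}\le\mathbb E\log\bigl(1+L2^{\imath_n-m}\bigr)+\log(1+\eta)+2\log\bigl(1+A/\sqrt L\bigr),
\end{aligned}\tag{15}$$
where (a) uses $1+x\le(1+\sqrt x)^2$, and where (b) follows from Jensen's inequality and the three properties.

### D. Probe Cost

Let $\Lambda_i(u)$ be the number of virtual bits that tree $i$ evaluates. Let $\ell_i(u)$ be the length of its segment, or zero if $i$ is not active. Then
$$|J_i(u)|\le\Gamma_i(u):=(k+1)\Lambda_i(u)+s\,\ell_i(u),$$
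and $\Gamma_i(u)$ is a fixed function of the array $V(u)$.

Over the ensemble, $\Pr[\ell_i>j]\le\gamma(1-\gamma)^j$ for $j\ge0$. Thus $\mathbb E[\ell_i]\le1$ and $\mathbb E[\ell_i^2]=O(1)$. The tree evaluates $Z_{i-j}$ with probability at most $(1-\gamma)^{j-1}$, independently of the virtual bits of that position. The depth of the sampling tree has a finite second moment, so Minkowski's inequality gives $\mathbb E[\Lambda_i^2]=O(1)$. Hence
$$\mathbb E[\Gamma_i]\le s+O(k),\qquad\mathbb E[\Gamma_i^2]=O\bigl((k+s)^2\bigr).$$

We need one code for which the cost is small at all positions. Expand $\Gamma_i$ in parities of the virtual bits, with coefficients $\hat\Gamma_i(\mathcal S)$. By (8) and the noise stability formula [18, Ch. 2],
$$\operatorname{Cov}\bigl(\Gamma_i(u),\Gamma_i(u')\bigr)=\sum_{\mathcal S\ne\emptyset}\lambda^{|\mathcal S|}\hat\Gamma_i(\mathcal S)^2\le|\lambda|\,\mathbb E[\Gamma_i^2].$$
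The average of $|\lambda|$ over all pairs $u,u'$ is at most $m^{-p/2}\,\mathbb E|\Xi|^p=O(n^{-K-3})$. The variance of $2^{-m}\sum_u\Gamma_i(u)$ is therefore $O((k+s)^2n^{-K-3})$. By Chebyshev's inequality and the union bound over $i$,
$$T\le\frac{dm}n+O(k)\tag{16}$$
holds except with probability $O((k+s)^2n^{-K-2})$.

Every code satisfies $0\le D\le n\max_y\log(1/Q(y))$. If $k,d=O(\log n)$, then conditioning on (16) increases the mean of $D$ by $o(n^{-K})$. Some code thus satisfies both (16) and
$$D\le\mathbb E[D]+o(n^{-K}).\tag{17}$$

### E. Choice of Parameters

*The case $z=0$.* Let $d:=4(K+3)$. Since $\tau_1$ decreases exponentially in $k$, there is a constant $k\ge k_0$ with
$$e\,c_2^d(k+d)^d\,\tau_1\le\tfrac12 .$$
The term with $w=\tau m$ on the right side of (11) is then at most
$$\bigl[e\,c_2^d(k+d)^d\tau^{K+2}\bigr]^w\le2^{-w}(w/m)^{K+1}.$$
Hence $A=O(n^{-K-1})$. With $L=1$, the bounds (15)–(17) prove statement 1.

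*The case $z>0$.* Let $d$ be the least positive integer with $\rho\,e\,z^d\log e\le\epsilon/10$. Let $k$ be the least integer with $k\ge k_0$ and $c_2(k+d)\tau_1^{1/4}\le z/d$. Then
$$d=\frac{\log(1/\epsilon)}{\log(1/z)}+O(1),\qquad k=O\Bigl(\log\log\frac1\epsilon\Bigr).\tag{18}$$
Since $(z+z/d)^d\le ez^d$, the bound (11) gives
$$A\le(1+ez^d)^m+O(1)\le2^{\epsilon n/10}+O(1).$$

*Rate.* In both cases, let $\epsilon_0\le I$, $m:=\lfloor n(I+\epsilon)\rfloor$, and $L:=2^{\epsilon n/3}$. The last term of (15) is $O(2^{-\epsilon n/15})$. For large $n$, we have $m-\log L\ge nI+\epsilon n/2$.

The variable $\imath_n$ is a sum of bounded iid terms with mean $I$. By Hoeffding's inequality, it exceeds $nI+\epsilon n/4$ with probability $e^{-\Omega(\epsilon^2n)}$. The first term of (15) is therefore at most
$$2^{-\epsilon n/4}\log e+O(n)\,e^{-\Omega(\epsilon^2n)}.$$
For $\epsilon\ge n^{-1/2}\log n$, all three terms of (15) are $o(n^{-K})$. Now (17) gives $D\le n^{-K}$, and (16) with our choices of $k$ and $d$ gives the probe cost. This proves statement 2 of Prop. 4 and completes the proof of Prop. 1. ∎

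## VI. Consequences

In this section, $K$ is any positive integer.

### A. Fixed-to-Variable Length Resolution Coding

Consider the identity channel with $|\mathcal Y|\ge2$, and let $\mu:=\min_yQ(y)$. Let $\mathcal C$ be a Tunstall codebook with $2^{m-q}$ words, where $0\le q\le m/2$. The target probabilities of its words satisfy [1]
$$\mu2^{q-m}\le Q^{\mathcal C}(x)\le2^{q-m}/\mu.\tag{19}$$
The encoder of [1] has divergence at most $2^{-q}\mu^{-1}\log e$. The same bound holds, up to $m^{-K}$, with bounded probe cost.

**Proposition 5.** *There is a constant $c$, depending only on $Q$ and $K$, with the following property. For all large $m$ and every such $\mathcal C$, some encoder with $m$ input bits and $T\le c$ generates a sequence whose prefix $\tilde X\in\mathcal C$ satisfies*
$$\mathbb D(P_{\tilde X}\Vert Q^{\mathcal C})\le\log(1+2^{-q}/\mu)+m^{-K}.$$

*Proof.* By (19), the word lengths lie between two numbers $n'\le n$ of order $m$. Use the code for $z=0$ with $n$ positions, but place the copies on the first $n'$ positions only, with $s=\lceil dm/n'\rceil$. The arguments of Secs. V-B and V-D hold for any placement with at most $s$ copies per position. The first $n'$ symbols form the code of length $n'$, to which Sec. V-A applies.

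The decomposition (14) holds for $P_{\tilde X}/Q^{\mathcal C}$, with $G\le2^{-q}/\mu$ by (19). Summing (12) over all extensions of a word gives $\mathbb E[F]\le1+\eta$. The term $N$ counts the close inputs with the same word as $U$. They agree with $X(U)$ in the first $n'$ symbols, so $\mathbb E[N]\le A=O(m^{-K-1})$.

By Jensen's inequality, the mean divergence is at most $\log(1+\eta+2^{-q}/\mu)+\log(1+A)$. We select a code as in (17). ∎

The probe bound refers to computing symbols. It does not include finding the end of the word.

### B. Source and Channel Coding

**Proposition 6.** *For all large $n$, the following codes exist.*

1. *For a memoryless source $Q$ on a finite alphabet with $\mathbb H(Q)>0$, there is a stochastic compressor with at most $n\mathbb H(Q)+\sqrt n\log n$ bits and block error probability at most $n^{-K}$. Each symbol is decoded with $O(1)$ probes in expectation over the source and the compressor.*
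2. *If the support of $P$ contains two letters with no output in common, there is a channel encoder with $\lfloor nI-\sqrt n\log n\rfloor$ message bits, $T=O(1)$, and average block error probability at most $n^{-K}$ under maximum likelihood decoding.*

*Proof.* For statement 1, apply Prop. 1 to the identity channel with divergence $n^{-2K-2}$. By Pinsker's inequality, the sequences $y$ with $P_{Y^n}(y)<Q^n(y)/2$ have total source probability at most $n^{-K}$.

For these sequences, store a uniformly random string. For all others, store a uniformly random $u$ with $X(u)=y$. Each string is then stored with probability at most $3\cdot2^{-m}$, so the trees decode each symbol with at most $3T$ expected probes.

For statement 2, use the code for $z=0$. A decoding error requires $N\ge1$ or $F\ge G$. By the three properties in Sec. V-C, this has probability at most
$$A+\mathbb E\min\bigl\{1,(1+\eta)2^{m-\imath_n}\bigr\},$$
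which is $o(n^{-K})$ by Hoeffding's inequality. We select a code that also satisfies (16). ∎

We make no claim about the running time of the compressor or of the channel decoder.

## VII. Numerical Example

Table I evaluates Prop. 1. In each row, the target is the output distribution of a uniform input. The typewriter channel maps $x$ to $x$ or $x+1$, cyclically, with equal probability.

**Table I. Probe cost near the resolvability**

| Channel | $S$ | $B$ | $C$ | Probe cost, to leading order |
|---|---|---|---|---|
| Binary symmetric, crossover $0.11$ | 0.500 | 0.676 | 0.676 | $0.739\log(1/\epsilon)$ |
| Binary erasure, erasure probability $1/2$ | 0.5 | 1 | 1 | $0.5\log(1/\epsilon)$ |
| Typewriter, 3 letters | 0.585 | 1 | 1 | $0.585\log(1/\epsilon)$ |
| Typewriter, 5 letters | 1.322 | $\infty$ | $\infty$ | bounded |
| Z-channel, crossover $1/2$ | 0.311 | 0.5 | 1 | between $0.311\log(1/\epsilon)$ and $0.623\log(1/\epsilon)$ |

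The two typewriter channels have the same noise entropy, but only the larger one has two letters that cannot be confused. Its probe cost stays bounded even at the redundancy $\sqrt n\log n$. At this redundancy, the smaller one needs about $0.29\log n$ probes.

Positive zero-error capacity alone does not give a bounded cost. Write the Z-channel as $W_0=(1,0)$ and $W_1=(1/2,1/2)$, keep the target $(3/4,1/4)$, and add a third letter with $W_2=(0,1)$. The letters $0$ and $2$ have no output in common. However, the objective in (1) equals $\mathbb H(Q)-P(1)$, so the letter $2$ is not optimal, and the bounds in the last row are unchanged.

The last row also shows what remains open: for $B<C$, we have not determined the exact leading constant.
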